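\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\renewcommand\>{\rangle}
\newcommand\<{\langle}
\newcommand\EE{\mathbb{E}}
\newcommand\GG{\mathbb{G}}
\newcommand\RR{\mathbb{R}}
\newcommand\Sph{\mathbb{S}}
\newcommand\MM{\mathcal{M}}
\newcommand\cC{\mathcal{C}}
\newcommand\cD{\mathcal{D}}
\newcommand\cN{\mathcal{N}}
\newcommand\dd{\mathbf{d}}
\newcommand\ve{\varepsilon}
\newcommand\vp{\varphi}
\newcommand\bmu{{\bar\mu}}
\newcommand\Smu{S_\bmu\MM}
\newcommand\Tmu{T_\bmu\MM}
\newcommand\cang{\widetilde\angle}
\DeclareMathOperator\CAT{CAT}
\DeclareMathOperator\Lip{Lip}
\DeclareMathOperator\Hess{Hess}
\DeclareMathOperator\diam{diam}

\begin{document}

\title[Lipschitz regularity of Gaussian tangent fields]
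{Gaussian tangent fields on geodesically complete spaces are Lipschitz
up to dimension four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a localized measure with finite second moment on a locally
compact, geodesically complete $\CAT(\kappa)$ space whose dimension at
the Fr\'echet mean is~$d$.  If $d\leq4$ then the Gaussian tangent
field is almost surely Lipschitz, and the central limit theorem for
random tangent fields holds in the Lipschitz norm.  For every
$d\geq5$, both assertions fail on some stratified $\CAT(0)$ cone
homeomorphic to~$\RR^d$.  For $d\geq6$ the field has modulus of
continuity $r(\log\frac1r)^{\frac12-\frac1{d-3}}$, and no modulus of
smaller order works for all such spaces and measures.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section*{Introduction}

\noindent
In a Euclidean space, the central limit theorem (CLT) can be read one
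direction at a time.  For i.i.d.\ vectors $X_1,X_2,\dots$ with finite
second moment, the functions
\begin{equation}\label{eq:Gn}
  G_n(V)=\frac1{\sqrt n}\sum_{i=1}^n\bigl(\<X_i,V\>-\EE\<X_i,V\>\bigr)
\end{equation}
of a unit vector~$V$ converge in distribution to a random linear
function.  Mattingly, Miller, and Tran \cite{MMT23b} carry this
formulation to singular spaces~$\MM$ with curvature bounded above.
There the $X_i$ are logarithms of sample points in the tangent cone at
the Fr\'echet mean~$\bmu$, the vector $V$ ranges over the space of
directions~$\Smu$, and $\<X,V\>=\|X\|\cos\angle(X,V)$.  On stratified
spaces they prove that $G_n$ converges in distribution, in the
supremum norm, to a \emph{Gaussian tangent field}~$G$.  Lammers, Tran,
and Huckemann \cite[Section~6]{LTH23} prove a related CLT.

The field $G$ is no longer linear, and the question here is how much
regularity survives.  It is shown in \cite{MMT23b} that $G$ is
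H\"older continuous for every exponent less than~$1$.  Dudley's
general bound \cite{Dud73} improves this to the modulus of continuity
$r(\log\frac1r)^{1/2}$.  On the other hand, every $G_n$ is Lipschitz,
and $G$ is Lipschitz in mean square.  Are the sample paths of~$G$
Lipschitz?

The answer depends on the dimension~$d$ of~$\MM$ at~$\bmu$.  Assume
that $\MM$ is locally compact and that its geodesics can be extended,
as they can in complete manifolds, open books, and tree spaces.  Assume
that the measure is localized and has finite second moment.
Theorem~\ref{t:upper} shows that $G$ has modulus of continuity
$$
  r\ \text{ if } d\leq4,\qquad
  r\log\log\tfrac1r\ \text{ if } d=5,\qquad
  r\bigl(\log\tfrac1r\bigr)^{\frac12-\frac1{d-3}}\ \text{ if } d\geq6,
$$
and that for $d\leq4$ the CLT holds in the Lipschitz norm.  No
stratification is needed.  Theorem~\ref{t:lower} constructs stratified
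examples in every dimension $d\geq5$ on which $G$ is almost surely not
Lipschitz.  They show that for $d\geq6$ the displayed modulus cannot be
replaced by any of smaller order.  For $d=5$ they rule out moduli of
smaller order than $r(\log\log\frac1r)^{1/2}$, so in that dimension
the best power of $\log\log\frac1r$ is left undetermined.

To see where $d-3$ comes from, differentiate~\eqref{eq:Gn}.  The
derivative of $V\mapsto\<x,V\>$ at a point $p$ of $S=\Smu$, in a
direction~$u$ tangent to~$S$, is
\begin{equation}\label{eq:derivative}
  \vp_{p,u}(x)=\sin|px|\,\cos\angle_p(x,u),
\end{equation}
where $|px|$ is the distance in~$S$.  These functions are components of
the limit logarithm maps of \cite{MMT23a}.  The Lipschitz constant
of~$G$ is governed by the Gaussian process they index.  On a round
sphere they span a finite-dimensional space.  In general they are
merely Lipschitz functions of~$x$, which has $d-1$ degrees of freedom.
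However, the angle in~\eqref{eq:derivative} is constant along
geodesics from~$p$, which removes one degree of freedom.  A second is
removed because $S$ can be cut into a controlled number of pieces in
which all chords point in directions of approximate splitting.  Hence
the family~\eqref{eq:derivative} has at most the metric entropy of the
Lipschitz functions of $\max(d-3,1)$ variables
(Theorem~\ref{t:entropy}).  White noise is bounded on the Lipschitz
functions of one variable but not on those of two \cite{AKT84,GZ86},
and this places the threshold between $d=4$ and $d=5$.

The pieces are produced in Proposition~\ref{p:pieces} by adapting to
tangent cones the idea behind Minty's parametrization of monotone
operators \cite{Min62}.  The result is related to the finiteness
theorems for non-strained points of Lytchak and Nagano
\cite[Section~10]{LN19}; the feature needed here is that the number of
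pieces is polynomial in the accuracy.  Convexity alone would not
suffice: Tian and Royset \cite{TR25} show that subdifferentials of
random convex functions of two variables can violate even the uniform
law of large numbers.  Their examples line up many patterns along a
ridge, and the examples here do the same along a geodesic.  The work
lies in realizing the patterns as angles in a space with an upper
curvature bound, which is done using convex warping functions in the
manner of Bishop and O'Neill \cite{BO69}.

\numberwithin{equation}{section}

\section{Prerequisites}\label{s:prereqs}

\noindent
Background on $\CAT(\kappa)$ spaces is in \cite{BH99}.  Such a space is
\emph{geodesically complete} if every nonconstant geodesic extends to a
local geodesic defined on~$\RR$.  Dudley's entropy bound, Gaussian
concentration, and the Sudakov--Fernique inequality are used in their
standard forms \cite{LT91}.

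Throughout, $(\MM,\dd)$ is a complete, locally compact, geodesically
complete $\CAT(\kappa)$ space.  The probability measure $\mu$ on~$\MM$
has finite second moment and is \emph{localized} in the sense of
\cite{MMT23b}: it has a unique Fr\'echet mean~$\bmu$, its Fr\'echet
function is convex near~$\bmu$, and $\log_\bmu$ is defined
$\mu$-almost everywhere.  Assume that $\bmu$ is not isolated.  The space
of directions $\Smu$ is then a compact, finite-dimensional, geodesically
complete $\CAT(1)$ space, and small balls around~$\bmu$ have dimension
$d=1+\dim\Smu$ \cite[Theorem~1.2 and Section~5]{LN19}.  On the tangent
cone $\Tmu$, as on any Euclidean cone, the \emph{angular pairing} is
$\<X,V\>=\|X\|\|V\|\cos\angle(X,V)$.

\begin{defn}\label{d:fields}
Let $X,X_1,X_2,\dots$ be independent with law $(\log_\bmu)_\sharp\mu$.
The \emph{empirical tangent field} $G_n$ on~$\Smu$ is given
by~\eqref{eq:Gn}.  Extend each $\vp\in\cC(\Smu,\RR)$ to~$\Tmu$ by
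$\vp(tV)=t\vp(V)$, and let $\GG$ be the centered Gaussian process
indexed by such functions with covariance
$\operatorname{Cov}(\vp(X),\vp'(X))$.  The \emph{Gaussian tangent
field} is $G(V)=\GG(\<\,\cdot\,,V\>)$.
\end{defn}

The process $\GG$ is linear in~$\vp$, and
$\EE\,\GG(\vp)^2\leq\EE\|X\|^2\sup_{\Smu}|\vp|^2$.

For the rest of this section, $S$ is any compact geodesically complete
$\CAT(1)$ space of dimension at most~$k$, with distances $|xy|$
truncated at~$\pi$.  At a nonisolated point~$p$, write $\Sigma_p$ for
the space of directions and $(T_p,\dd_p)$ for the tangent cone.  Write
$\angle_p$ for angles and $\cang_p$ for spherical comparison angles.
Two directions are \emph{antipodal} if their angle is~$\pi$.  Every
direction is tangent to a geodesic, and $\Sigma_p$ is geodesically
complete \cite[Section~5]{LN19}.  Consequently, for $e,v\in\Sigma_p$
there is an antipode $\bar e$ of~$e$ with
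\begin{equation}\label{eq:extend}
  \angle(e,v)+\angle(v,\bar e)=\pi.
\end{equation}

\begin{defn}\label{d:D}
Let $\ell_p(x)\in T_p$ be the vector of length $\sin|px|$ pointing
toward~$x$; it is zero if $|px|\in\{0,\pi\}$.  The \emph{derivative
class} of~$S$ is
$$
  \cD=\bigl\{\vp_{p,u}=\<\ell_p(\,\cdot\,),u\>\bigm|
  p\in S\text{ and }u\in\Sigma_p\bigr\}.
$$
If $0<|pq|<\pi$ and $u$ points from $p$ to~$q$, write $\vp_{pq}$ for
$\vp_{p,u}$.
\end{defn}

By the first variation formula, $\vp_{p,u}(x)$ is the derivative of
$\cos|x\,\cdot\,|$ at~$p$ in direction~$u$.

\begin{lemma}\label{l:ell}
The map $\ell_p$ is $1$-Lipschitz from $S$ onto the closed unit ball
of~$T_p$, every function in~$\cD$ is $1$-Lipschitz, and
\begin{equation}\label{eq:cosine}
  \cos|xy|\leq\cos|px|\cos|py|+\<\ell_p(x),\ell_p(y)\>
  \quad\text{for all }x,y\in S.
\end{equation}
\end{lemma}
\begin{proof}
If the triangle $pxy$ has perimeter less than $2\pi$ then
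\eqref{eq:cosine} is angle comparison.  Otherwise
$\cos|xy|\leq\cos(|px|+|py|)$, which also implies it.  Now
\eqref{eq:cosine} gives
$$
  \dd_p\bigl(\ell_p(x),\ell_p(y)\bigr)^2+\bigl(\cos|px|-\cos|py|\bigr)^2
  \leq2-2\cos|xy|\leq|xy|^2.
$$
Surjectivity follows by extending geodesics to length~$\pi/2$.  Finally,
$\<\,\cdot\,,u\>$ is $1$-Lipschitz on~$T_p$, because so is the map to
the plane with polar coordinates $\|a\|$ and $\angle(a,u)$.
\end{proof}

\begin{lemma}\label{l:sum}
Fix $a,b,c\in T_p$.
\begin{enumerate}
\item\label{i:sum}
There is a vector $a\oplus b$ with
$\|a\oplus b\|^2=\|a\|^2+\|b\|^2+2\<a,b\>$ such that
$\<a\oplus b,u\>\geq\<a,u\>+\<b,u\>$ for all $u\in T_p$.  In
particular, $\<e,u\>+\<\bar e,u\>\leq0$ for antipodal directions $e$
and~$\bar e$.
\item\label{i:approx}
For $u\in\Sigma_p$, one has $\<c,u\>\geq\<a,u\>+\<b,u\>-\sqrt\Delta$,
where
$$
  \Delta=\|a\|^2+\|b\|^2+\|c\|^2+2\<a,b\>-2\<a,c\>-2\<b,c\>.
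$$
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a\oplus b$ be twice the midpoint of $a$ and~$b$.  Part~1 is the
$\CAT(0)$ midpoint inequality, which is an equality at the apex.  It
gives $\dd_p(c,a\oplus b)^2\leq\Delta$, and part~2 follows.
\end{proof}

The next estimate is known; the volume bound in its proof is of the
kind proved by Cavallucci and Sambusetti \cite{CS22}.

\begin{lemma}\label{l:packing}
There is a constant $C$ such that, for all $r,s\in(0,1]$, every
$s$-separated subset of~$S$, and every $sr$-separated subset of a ball
of radius~$r$, has at most $Cs^{-k}$ points.
\end{lemma}
\begin{proof}
Let $S^j$ be the set of points near which $S$ has dimension~$j$.  By
\cite[Theorems~1.1--1.4]{LN19}, topological and Hausdorff dimension
agree locally, points with $T_p=\RR^j$ are dense in~$S^j$, and the
measure $\nu=\sum_j\mathcal H^j|_{S^j}$ is finite.  Set $s'=s/(k+2)$.
Among the open balls $B(x,is')$ for $1\leq i\leq k+2$, two consecutive
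ones have the same dimension~$j$.  Choose $p$ in the smaller with
$T_p=\RR^j$.  Then $\mathcal H^j$-almost all of $B(p,s')$ lies
in~$S^j$, and $\ell_p$ maps $B(p,s')$ onto a Euclidean ball of radius
$\sin s'$.  Hence $\nu(B(x,s))\geq cs^k$, which proves the first claim.

For the second, prolong the geodesics from the center of the ball to
the given points by the factor~$1/r$.  Radial contraction by the
factor~$r$ is $2r$-Lipschitz on a ball of radius~$1$, by comparison
with the sphere.  The new endpoints are therefore $\frac s2$-separated.
\end{proof}

\section{Regularity of Gaussian tangent fields}\label{s:results}

\noindent
This section states the main results.  For $h\colon\Smu\to\RR$ write
$$
  w(h,r)=\sup\bigl\{|h(U)-h(V)|\bigm|\angle(U,V)\leq r\bigr\}.
$$
Let $\Lip(\Smu)$ be the Banach space of Lipschitz functions, normed by
the supremum plus the Lipschitz constant.  For $t\geq2$ set
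$$
  \Lambda_d(t)=
  \begin{cases}
  1&\text{if }d\leq4,\\
  \log t&\text{if }d=5,\\
  t^{\frac12-\frac1{d-3}}&\text{if }d\geq6,
  \end{cases}
  \qquad\quad
  \Lambda^*_d(t)=
  \begin{cases}
  \sqrt{\log t}&\text{if }d=5,\\
  \Lambda_d(t)&\text{if }d\geq6.
  \end{cases}
$$

\begin{theorem}\label{t:upper}
Fix a localized measure $\mu$ with finite second moment on a complete,
locally compact, geodesically complete $\CAT(\kappa)$ space of
dimension~$d$ at~$\bmu$.  Its Gaussian tangent field has a continuous
version~$G$, and almost surely
$$
  w(G,r)=O\bigl(r\,\Lambda_d(\log\tfrac1r)\bigr)\quad\text{as }r\to0.
$$
If $d\leq4$ then $G$ is almost surely Lipschitz, and $G_n\to G$ in
distribution in $\Lip(\Smu)$.
\end{theorem}

\begin{theorem}\label{t:lower}
Fix $d\geq5$ and a positive function $\omega$ with
$\omega(r)=o\bigl(r\,\Lambda^*_d(\log\frac1r)\bigr)$ as $r\to0$.  There
is a geodesically complete $\CAT(0)$ cone $\MM$, homeomorphic
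to~$\RR^d$ and stratified in the sense of \cite{MMT23b}, with the
following property.  Probability measures exist on~$\MM$ that have
positive continuous density, finite second moment, and Fr\'echet mean at
the apex, and for each of them
$$
  \limsup_{r\to0}\frac{w(G,r)}{\omega(r)}=\infty
  \quad\text{almost surely.}
$$
\end{theorem}

Taking $\omega(r)=r$ shows that both assertions for $d\leq4$ in
Theorem~\ref{t:upper} fail in every higher dimension.  The geometric
input to Theorem~\ref{t:upper} is the following.

\begin{theorem}\label{t:entropy}
Fix an integer $k\geq3$ and a compact geodesically complete $\CAT(1)$
space~$S$ of dimension at most~$k$.  There is a constant $C$ such that,
for $0<\ve\leq1$, the derivative class of~$S$ has an $\ve$-net in the
supremum norm of size at most $\exp(C\ve^{-(k-2)})$.
\end{theorem}

Theorems~\ref{t:entropy}, \ref{t:upper}, and~\ref{t:lower} are proved
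in Sections~\ref{s:entropy}, \ref{s:chaining}, and~\ref{s:example},
respectively.

\begin{remark}
The cone in Theorem~\ref{t:lower} depends on~$\omega$.  It is a smooth
Riemannian manifold away from a subcone of dimension~$2$.  Geodesic
completeness is used throughout the proof of Theorem~\ref{t:entropy},
so Theorem~\ref{t:upper} makes no claim about stratified spaces in
which geodesics stop at a boundary.
\end{remark}

\section{Entropy of the derivative class}\label{s:entropy}

\noindent
Fix $S$ and $k$ as in Theorem~\ref{t:entropy}.  Constants in this
section, including those implied by $O(\cdot)$, depend only on $S$
and~$k$.

\subsection{A partition with polynomially many pieces}

For $0<|pq|\leq1$ set
$$
  \widetilde\vp_{pq}(x)=\frac{\cos|qx|-\cos|pq|\cos|px|}{\sin|pq|}.
$$
This equals $\sin|px|\cos\cang_p(q,x)$ whenever the comparison angle is
defined.  Inequality~\eqref{eq:cosine} and direct calculation give
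\begin{equation}\label{eq:monotone}
\begin{gathered}
  \vp_{pq}\geq\widetilde\vp_{pq},\\
  (\widetilde\vp_{pq}+\widetilde\vp_{qp})(x)
  =\tan\tfrac{|pq|}2\,\bigl(\cos|px|+\cos|qx|\bigr)\geq-2|pq|.
\end{gathered}
\end{equation}

\begin{prop}\label{p:pieces}
For $0<\tau\leq\frac12$, the space $S$ can be partitioned into at most
$\tau^{-C}$ \emph{pieces} of diameter at most~$\tau$ so that the
following hold whenever $p\neq q$ lie in the same piece and
$v\in\Sigma_p$ points toward~$q$.
\begin{enumerate}
\item\label{i:flat}
$|\vp_{pq}+\vp_{qp}|\leq\tau$ on~$S$.
\item\label{i:split}
$\<e,v\>+\<\bar e,v\>\geq-\tau$ for all antipodal $e,\bar e\in\Sigma_p$.
\end{enumerate}
\end{prop}
\begin{proof}
Each of the finitely many isolated points forms its own piece.  For any
other~$p$, the space $\Sigma_p$ lies in a $1$-Lipschitz image of~$S$.
By Lemma~\ref{l:packing} there is therefore an integer
$M\leq C\tau^{-2k}$, independent of~$p$, and a list of antipodal pairs
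$(e_1,\bar e_1),\dots,(e_M,\bar e_M)$ in~$\Sigma_p$ that approximates
every antipodal pair to within $\tau/4$ in each entry.  Set
$$
  b_p(u)=-\frac1{2M}\sum_{i=1}^M\bigl(\<e_i,u\>+\<\bar e_i,u\>\bigr)
  \quad\text{for }u\in\Sigma_p.
$$
Each pair contributes a nonnegative amount, by Lemma~\ref{l:sum}.

Let $\eta=\tau/(28M)$, and fix an $\eta$-net $\cN\subseteq S$ of size
$N\leq C\eta^{-k}$.  Assign to each of the $2M$ listed directions a
point $x\in\cN$ such that $\ell_p(x)$ is within $\eta$ of it.  If
$\lambda_x\in[0,1]$ is the fraction of directions assigned to~$x$, then
$$
  \sum_{x\in\cN}\lambda_x\vp_{p,u}(x)\leq\eta-b_p(u).
$$
Combine the vectors $(1-\lambda_x)\ell_p(x)$ using $\oplus$, in any
order, to get a vector of length at most~$N$.  A vector of the same
length in an antipodal direction can be written $N\ell_p(y_p)$ for some
$y_p\in S$.  Lemma~\ref{l:sum} gives
$\sum_x(1-\lambda_x)\vp_{p,u}(x)+N\vp_{p,u}(y_p)\leq0$, and hence
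\begin{equation}\label{eq:minty}
  \sum_{x\in\cN}\vp_{p,u}(x)+N\vp_{p,u}(y_p)+b_p(u)\leq\eta
  \quad\text{for all }u\in\Sigma_p.
\end{equation}

Partition $S$ into at most $C(N/\eta)^k$ sets of diameter at most
$\eta/N$.  Define the pieces by recording which set contains $p$ and
which contains~$y_p$.  There are at most $\tau^{-C}$ pieces.  For
$p\neq q$ in one piece, let $H=\vp_{pq}+\vp_{qp}$.
Add~\eqref{eq:minty} at $p$ in the direction of~$q$
to~\eqref{eq:minty} at $q$ in the direction of~$p$.  Since
$N|y_py_q|\leq\eta$ and $b_q\geq0$, the result is
$$
  \sum_{x\in\cN}H(x)+NH(y_p)+b_p(v)\leq3\eta.
$$
But $H\geq-2\eta/N$ everywhere by~\eqref{eq:monotone}.  Thus
$H\leq7\eta$ on~$\cN$ and $b_p(v)\leq7\eta$.  As $H$ is $2$-Lipschitz,
the first bound gives $|H|\leq9\eta\leq\tau$.  The second gives
$\<e_i,v\>+\<\bar e_i,v\>\geq-14M\eta=-\tau/2$ for every~$i$, which
implies part~2.
\end{proof}

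\subsection{Approximate linearity}\label{b:linear}

It suffices to prove Theorem~\ref{t:entropy} for small~$\ve$.  Set
$$
  \delta=\ve^8\quad\text{and}\quad\tau=\ve\delta^2,
$$
and apply Proposition~\ref{p:pieces}.  By Lemma~\ref{l:packing}, each
piece $P$ with more than one point splits into at most $C\tau^{-k}$
\emph{cells} of diameter at most $\frac\tau3\diam P$.  Fix a cell and a
point $o$ in it.  Choose $q\in P$ with $D=|oq|\geq\frac13\diam P$.  Then
$$
  0<D\leq\tau\quad\text{and}\quad|op|\leq\tau D
  \ \text{ for every $p$ in the cell.}
$$
Below, $p$ is any point of the cell, possibly~$o$ itself, and
$v\in\Sigma_p$ points toward~$q$.  The bound
$|\arccos s-\arccos t|\leq\pi|s-t|^{1/2}$ is used without comment.

First, if $\sin|oy|$ and $\sin|oz|$ are at least $\ve D/10$, and the
triangles $oyz$ and $pyz$ have perimeter less than~$2\pi$, then
\begin{equation}\label{eq:stable}
  \cang_p(y,z)=\cang_o(y,z)+O(\delta).
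\end{equation}
Indeed, the cosine $\Gamma$ of the comparison angle, as a function of
the adjacent sides $s$ and~$t$, has $\partial_s\Gamma=\cot t-\Gamma\cot s$.
It therefore changes by $O(\tau/\ve)=O(\delta^2)$.

Second, let $\bar v$ be an antipode of~$v$.  Then
\begin{equation}\label{eq:suspension}
  \angle(v,e)+\angle(e,\bar v)=\pi+O(\delta)
  \quad\text{for all }e\in\Sigma_p.
\end{equation}
To see this, use~\eqref{eq:extend} to choose an antipode $\bar e$ with
$\angle(e,\bar v)+\angle(\bar v,\bar e)=\pi$.
Proposition~\ref{p:pieces}.\ref{i:split} gives
$\angle(e,v)+\angle(v,\bar e)\leq\pi+O(\delta)$.  So the left sides
of~\eqref{eq:suspension} for $e$ and for~$\bar e$ sum to at most
$2\pi+O(\delta)$, while each is at least~$\pi$.

\begin{defn}\label{d:generic}
A point $x\in S$ is \emph{distant} if $\ve\leq|ox|\leq\pi-\ve$.  In that
case write $\theta=\theta(x)=\angle_o(q,x)$.  A distant point is
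\emph{generic} if $\ve\leq\theta\leq\pi-\ve$.
\end{defn}

\begin{lemma}\label{l:angles}
If $x$ is distant then $\angle_p(q,x)=\theta+O(\delta)$.  If $x$ is
generic and $y$ lies on the geodesic $[q,x]$, then
$\ve D/4\leq|oy|\leq\pi-\ve/2$, and $\beta=\angle_o(q,y)$ satisfies
$$
  \angle_p(q,y)=\beta+O(\delta),\quad
  \angle_p(y,x)=\theta-\beta+O(\delta),\quad
  \cang_o(q,y)=\beta+O(\delta).
$$
\end{lemma}
\begin{proof}
Proposition~\ref{p:pieces}.\ref{i:flat} and~\eqref{eq:monotone} give
$0\leq\vp_{pq}-\widetilde\vp_{pq}\leq3\tau$.  For distant~$x$ the
triangle $pqx$ has perimeter less than~$2\pi$, and dividing by
$\sin|px|\geq\ve/2$ yields
\begin{equation}\label{eq:thin}
  \cang_p(q,x)=\angle_p(q,x)+O(\delta).
\end{equation}
Apply this at $p$ and at~$o$ and use~\eqref{eq:stable} to get the first
claim.

Let $x$ be generic.  Proposition~\ref{p:pieces}.\ref{i:flat} for the
pair $o,q$ gives $\angle_q(o,x)=\pi-\theta+O(\delta)\geq\ve/2$.  Hence
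$$
  |oy|\geq\dd_q\bigl(\ell_q(o),\ell_q(y)\bigr)
  \geq\sin D\,\sin\tfrac\ve2\geq\ve D/4.
$$
Also $|oy|\leq|ox|+2D\leq\pi-\ve/2$.  The triangle inequality, angle
comparison, and Alexandrov's lemma \cite[Lemma~I.2.16]{BH99} give
$$
  \angle_p(q,x)\leq\angle_p(q,y)+\angle_p(y,x)
  \leq\cang_p(q,y)+\cang_p(y,x)\leq\cang_p(q,x).
$$
By~\eqref{eq:thin}, these are equalities up to $O(\delta)$.  In
particular $\angle_p(q,y)=\cang_p(q,y)+O(\delta)$, and the same holds
at~$o$.  Together with~\eqref{eq:stable}, this proves the remaining
claims.
\end{proof}

Fix $u\in\Sigma_p$ and set $\alpha=\<v,u\>$.  For distant~$x$, let
$b\in\Sigma_p$ point toward~$x$.  Compare $b$ with $v$ if
$\theta\leq\pi/2$ and with $\bar v$ otherwise.  Lemma~\ref{l:angles}
and~\eqref{eq:suspension} then give
$$
  |\<b,u\>-\alpha\cos\theta|\leq2\min(\theta,\pi-\theta)+O(\delta).
$$
For generic~$x$, define $h_{p,u}(x)$ by the equation
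\begin{equation}\label{eq:h}
  \<b,u\>=\alpha\cos\theta+h_{p,u}(x)\sin\theta.
\end{equation}
It follows that $|h_{p,u}|\leq4$ and that, for every $x\in S$,
\begin{equation}\label{eq:code}
  \vp_{p,u}(x)=\alpha\,\vp_{oq}(x)
  +h_{p,u}(x)\sin|ox|\sin\theta(x)+O(\ve),
\end{equation}
where the middle term is omitted if $x$ is not generic.

The next lemma shows that the single number $h_{p,u}(x)$ determines
$\vp_{p,u}$, given~$\alpha$, on a two-parameter family of points.  Set
$r_0=\ve D/8$.  For generic~$x$ and $\beta\in[\ve/2,\ve]$, choose by
continuity a point $y\in[q,x]$ with $\angle_o(q,y)=\beta$.  For
$r\in[r_0,2r_0]$, let $z(x,\beta,r)$ be the point of $[o,y]$ at
distance~$r$ from~$o$.  These points do not depend on $p$ or~$u$.

\begin{lemma}\label{l:linear}
$\vp_{p,u}\bigl(z(x,\beta,r)\bigr)
=\bigl(\alpha\cos\beta+h_{p,u}(x)\sin\beta+O(\ve^3)\bigr)\sin r$.
\end{lemma}
\begin{proof}
Let $a\in\Sigma_p$ point toward~$y$.  By Lemma~\ref{l:angles}
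and~\eqref{eq:suspension}, the angles among $v,a,b,\bar v$ agree up to
$O(\delta)$ with those among planar unit vectors having arguments
$0,\beta,\theta,\pi$.  The planar vectors satisfy
$$
  (\sin\theta)a=\sin(\theta-\beta)v+(\sin\beta)b
  \quad\text{and}\quad
  (\sin\beta)b=(\sin\theta)a+\sin(\theta-\beta)\bar v,
$$
with nonnegative coefficients.  Lemma~\ref{l:sum}.\ref{i:approx}
therefore applies to each of the two corresponding triples in~$T_p$,
with $\Delta=O(\delta)$.  Since $\<\bar v,u\>=-\alpha+O(\delta)$
by~\eqref{eq:suspension}, the two resulting inequalities are opposite,
so
$$
  \<a,u\>\sin\theta
  =\alpha\sin(\theta-\beta)+\<b,u\>\sin\beta+O(\ve^4).
$$
Substitute~\eqref{eq:h} and divide by $\sin\theta$ to get
$\<a,u\>=\alpha\cos\beta+h_{p,u}(x)\sin\beta+O(\ve^3)$.  Finally,
$z=z(x,\beta,r)$ has $\angle_p(z,y)\leq\cang_p(z,y)=O(\delta)$
by~\eqref{eq:stable}, and $\sin|pz|=(1+O(\delta))\sin r$.
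\end{proof}

\subsection{Counting: proof of Theorem~\ref{t:entropy}}

Define a pseudometric on generic points by
$$
  \rho(x,x')=\sup_{p,u}|h_{p,u}(x)-h_{p,u}(x')|,
$$
where $p$ ranges over the fixed cell and $u$ over~$\Sigma_p$.

\begin{lemma}\label{l:count}
For $\ve\leq s\leq1$, the generic points have an $s$-net for~$\rho$ of
size at most $Cs^{-(k-2)}$.
\end{lemma}
\begin{proof}
Suppose $x_1,\dots,x_N$ have pairwise $\rho$-distances greater
than~$s$.  Consider the points $z(x_n,\beta,r)$ with
$$
  \beta=(1+is)\ve/2\quad\text{and}\quad r=(1+js\ve)r_0
  \quad\text{for integers }0\leq i,j\leq1/s.
$$
There are at least $Ns^{-2}$ triples $(n,i,j)$.  The points $z,z'$ for
two different triples satisfy $|zz'|\geq s\ve r_0/10$, as follows.  If
the values of $r$ differ, compare distances from~$o$.  If they agree but
the values of $\beta$ differ, then
$|zz'|\geq\dd_o(\ell_o(z),\ell_o(z'))\geq2\sin r\sin(s\ve/4)$.  If only
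$n$ differs, then by Lemma~\ref{l:linear} some $1$-Lipschitz function
$\vp_{p,u}$ separates $z$ from $z'$ by at least
$(s\sin\beta-O(\ve^3))\sin r$.

Let $q_r$ be the point of $[o,q]$ at distance $r$ from~$o$.
Monotonicity of comparison angles and Lemma~\ref{l:angles} give
$\cang_o(q_r,z)\leq\cang_o(q,y)\leq2\ve$, so $|q_rz|\leq4\ve r_0$.  All
of the points thus lie within $5\ve r_0$ of~$q_{r_0}$, and
Lemma~\ref{l:packing} gives $Ns^{-2}\leq Cs^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:entropy}]
The functions $h=h_{p,u}$ from a fixed cell are bounded by~$4$ and are
$1$-Lipschitz for~$\rho$.  Count them by the method of Kolmogorov and
Tikhomirov \cite{KT61}.  For $0\leq i\leq\log_2\frac1\ve$, record
$\lfloor2^ih\rfloor$ on a $2^{-i}$-net from Lemma~\ref{l:count}.  Given
the records for smaller~$i$, each entry has boundedly many possible
values.  Since $k\geq3$, the number of complete records is at most
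$$
  \exp\Bigl(C\sum_i2^{i(k-2)}\Bigr)\leq\exp\bigl(C\ve^{-(k-2)}\bigr).
$$
By~\eqref{eq:code}, a complete record together with
$\lfloor\alpha/\ve\rfloor$ determines $\vp_{p,u}$ up to~$O(\ve)$.  For a
piece consisting of one point~$p$, an $\ve$-net in~$\Sigma_p$ of size
$C\ve^{-k}$ does the same job.  There are at most $\ve^{-C}$ cells and
one-point pieces in all.  This yields an $O(\ve)$-net of the required
size, and replacing $\ve$ by a constant multiple finishes the proof.
\end{proof}

\section{Chaining: proof of Theorem~\ref{t:upper}}\label{s:chaining}

\noindent
Let $S=\Smu$ and $m=\max(d-3,1)$, so that Theorem~\ref{t:entropy}
applies with $k=m+2$.  Constants may now also depend on~$\mu$.  For
$0<|pq|<\pi$, let $\gamma$ be the geodesic from $p$ to~$q$ and set
$$
  Q_{pq}=\frac{\<\,\cdot\,,q\>-\<\,\cdot\,,p\>}{|pq|}
  =\frac1{|pq|}\int_0^{|pq|}\vp_{\gamma(t),\gamma'(t)}\,dt.
$$
Thus $Q_{pq}$ lies in the closed convex hull of~$\cD$ in $\cC(S,\RR)$,
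and $\GG(Q_{pq})$ is a difference quotient of~$G$.  Choose nested
$2^{-j}$-nets $\cN_j\subseteq S$ of size at most $C2^{jk}$.  Let $\xi_j$
be the maximum of $|\GG(Q_{pq})|$ over $p,q\in\cN_j$ with $0<|pq|<\pi$,
or $0$ if there is no such pair.

\begin{lemma}\label{l:xi}
$\EE\,\xi_j\leq C\Lambda_d(j)$ for $j\geq2$.
\end{lemma}
\begin{proof}
Let $\cD_\ve$ be a maximal $\ve$-separated subset of~$\cD$.  Each
$Q_{pq}$ is a convex combination of members of~$\cD_\ve$ plus a
remainder of supremum norm at most~$2\ve$.  Apply Dudley's entropy bound
to $\cD_\ve$, using Theorem~\ref{t:entropy}, and the Gaussian maximal
inequality to the at most $C4^{jk}$ remainders.  This gives
$$
  \EE\,\xi_j\leq C\int_0^1\max(s,\ve)^{-m/2}\,ds+C\ve\sqrt j.
$$
Now take $\ve=j^{-1/m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Almost surely $\xi_j=O(\Lambda_d(j))$.  For $d\leq4$ this holds because
the $\xi_j$ increase and have bounded expectations.  For $d\geq5$,
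Gaussian concentration bounds the probability that
$\xi_j>\EE\,\xi_j+\Lambda_d(j)$ by $\exp(-c\Lambda_d(j)^2)$, which is
summable.

Suppose $p,q\in\bigcup_i\cN_i$ and $|pq|\leq2^{-j}$ with $j\geq2$.
Passing through nearest points of $\cN_j,\cN_{j+1},\dots$ gives
$$
  |G(p)-G(q)|\leq C\sum_{i\geq j}2^{-i}\xi_i
  =O\bigl(2^{-j}\Lambda_d(j)\bigr).
$$
The continuous extension from $\bigcup_i\cN_i$ has the asserted modulus.
It is a version of~$G$ because $G$ is continuous in mean square.

Now let $d\leq4$ and $\mathcal E=\cD\cup\{\<\,\cdot\,,p\>\mid p\in S\}$.
An $\ve$-net for $\mathcal E$ yields brackets
$\vp\pm\ve\|\cdot\|$ on~$\Tmu$ whose $L^2$ width for the law of~$X$
is~$O(\ve)$.  The bracketing entropy is therefore $O(1/\ve)$, whose
square root is integrable at~$0$.  Hence $\mathcal E$ is a Donsker class
\cite[Theorem~2.5.6]{vdVW96}.  The Donsker property passes to convex
hulls and to limits that are both pointwise and in~$L^2$
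\cite[Theorems~2.10.2 and~2.10.3]{vdVW96}.  So the empirical process
indexed by all $Q_{pq}$ and all $\<\,\cdot\,,p\>$ converges in
distribution in the supremum norm.

That process is the image of~$G_n$ under the map sending a function to
its difference quotients and its values, which embeds $\Lip(S)$
isomorphically as a closed subspace.  All of the index functions are
$1$-Lipschitz on~$S$, so $x\mapsto\<x,\,\cdot\,\>$ is continuous from
$S$ to $\Lip(S)$.  The $G_n$ are consequently Borel random elements of
one separable closed subspace of $\Lip(S)$.  They converge there in
distribution, and the limit has the finite-dimensional distributions
of~$G$.
\end{proof}

\section{Proof that the bounds cannot be improved beyond
$\Lambda_d^*$}\label{s:example}

\noindent
This section proves Theorem~\ref{t:lower}.  Set $m=d-3\geq2$.  The space
of directions is a sphere of dimension $m+2$ containing a closed
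geodesic, called the axis.  The metric is twisted in thin tubes around
the axis, so that a fixed distant region is seen through different
diffeomorphisms of~$\Sph^m$ from different points of the axis.
Constants depend only on~$m$ unless they carry a subscript~$\mu$.

Use the first $m$ Cartesian coordinates $y=(y_1,\dots,y_m)$ as a chart
on the upper hemisphere of $\Sph^m\subset\RR^{m+1}$, and fix a closed
cube $Y\subset\{|y|<\frac12\}$.

\subsection{Test functions}

\begin{lemma}\label{l:test}
Let $W$ be white noise on~$Y$.  For all small~$\ve$ there are smooth
functions $\psi_1,\dots,\psi_L$ supported in~$Y$, with
$L\leq\exp(C\ve^{-m})$, such that
$$
  |\psi_i|\leq1,\quad|\nabla\psi_i|\leq1,\quad
  |\nabla^2\psi_i|\leq1/\ve,\quad\text{and}\quad
  \EE\max_i|W(\psi_i)|\geq c\,\Lambda_d^*(\ve^{-m}).
$$
\end{lemma}
\begin{proof}
For $m\geq3$, place on the order of $\ve^{-m}$ bumps of width $\ve$ and
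height~$c\ve$ in disjoint subcubes, and take all of their signed sums.
Each bump has $L^2$ norm $c\ve^{1+m/2}$, so the expected maximum is at
least $c\ve^{1-m/2}$.

The case $m=2$ is a Gaussian form of the lower bound in \cite{AKT84},
and the argument follows Ambrosio, Stra, and Trevisan \cite{AST19}.
Work first on the unit square torus.  Let $W_\ve$ be the convolution of
white noise with an even mollifier of width~$\ve$, and solve
$-\Delta u=W_\ve-\int W_\ve$.  The field $\nabla u$ is stationary and
Gaussian.  Fourier expansion gives
$\sigma^2:=\EE|\nabla u|^2\geq c\log\frac1\ve$, and
$\EE|\nabla u|^4\leq3\sigma^4$.  Lipschitz truncation \cite{AF84}
provides, for each $K>0$, a $K$-Lipschitz function $\tilde u$ that
equals $u$ off a set of measure at most $CK^{-4}\|\nabla u\|_4^4$.
H\"older's inequality on that set gives
$$
  \int\Bigl(\tilde u-\int\tilde u\Bigr)W_\ve
  =\int\nabla\tilde u\cdot\nabla u
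  \geq\|\nabla u\|_2^2-CK^{-2}\|\nabla u\|_4^4.
$$
Taking $K$ to be a large multiple of~$\sigma$ shows that
$\EE\sup_\phi\int\phi\,W_\ve\geq c\sigma$, where $\phi$ ranges over
$1$-Lipschitz functions of mean zero.  These have an $\ve$-net of size
$\exp(C\ve^{-2})$ \cite{KT61}, and restricting to it loses at most
$\ve\,\EE\|W_\ve\|_1\leq C$.  Now $\int\phi\,W_\ve$ is white noise
applied to the mollification of~$\phi$, which obeys the required
derivative bounds up to a constant.  Multiply these mollifications by
the members of a fixed smooth partition of unity subordinate to
translates of~$Y$.  One member retains a fixed fraction of the expected
maximum.  Translate its products into~$Y$ and multiply them by a small
constant.
\end{proof}

\subsection{Twisted metrics}

Fix a smooth metric $g_0$ on $\Sph^{m+2}$ that contains a flat tube:
the product of a ball of radius~$20$ in~$\RR^{m+1}$ with a circle of
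length at least~$20$.  Arrange that $g_0$ has curvature at
most~$\frac12$ and no closed geodesic shorter than~$7$.  This is achieved
by scaling up any metric that contains some flat tube.  On the tube, use
polar coordinates $(r,\vartheta)$ in the ball and arclength~$t$ in the
circle.  The metrics below equal $g_0$ outside the tube and have the
form
\begin{equation}\label{eq:metric}
  dr^2+a(r)^2\,|d\vartheta-Z\,dr|^2+f(r)^2dt^2
\end{equation}
inside it, where $|\cdot|$ is the round metric on~$\Sph^m$ and $Z$ is a
vector field on~$\Sph^m$ depending on $r$ and~$t$.

Fix smooth functions $\chi_1,\chi_2,\chi_3\colon\RR\to[0,1]$ such that
\begin{itemize}
\item $\chi_1=1$ on $[1,3]$ and $\chi_1=0$ off $[0,4]$;
\item $\chi_2=1$ on $[-1,1]$ and $\chi_2=0$ off $[-2,2]$;
\item $\chi_3=1$ on $(-\infty,2]$ and $\chi_3=0$ on $[3,\infty)$.
\end{itemize}
The construction proceeds in stages $j=1,2,\dots$.  Stage~$j$ has two
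small parameters $A=A_j$ and $\ve=\ve_j$.  The subscript $j$ is dropped
from its data when no confusion results.

Take $\psi_1,\dots,\psi_L$ from Lemma~\ref{l:test}.  Set
$l=10^{-j-1}/(5L)$, and choose $t_1,\dots,t_L$ so that the intervals
$[t_i-2l,t_i+2l]$ are disjoint and lie in
$I_j=[2\cdot10^{-j-1},3\cdot10^{-j-1}]$.  With small constants $c_0$
and~$c_1$ to be fixed in Proposition~\ref{p:curvature}, set
$$
  b=c_0A,\quad B=\frac1{\ve l^2},\quad R=\frac{c_1A^2\ve^2}{B^2},\quad
  \varrho=Re^{-4/\ve^2},\quad\delta=\varrho\ve^m.
$$
Note that $R<l$.  Write $\lambda(r)=\ve^2\log(r/\varrho)$, which runs
from $0$ to~$4$ on $[\varrho,R]$.  Define $\alpha_j$ and~$\beta_j$ to
vanish along with their first derivatives at $r=0$ and to satisfy
$$
  \alpha_j''(r)=\frac{A\ve^2}r\chi_1(\lambda(r))
  \quad\text{and}\quad
  \beta_j''(r)=\frac AR\chi_2(r/R).
$$
Both are convex, have slope in $[0,4A]$, and are affine for $r\geq2R$.
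Next set
$$
  s(r)=\chi_3(\lambda(r)),\quad
  \psi^t=b\sum_{i=1}^L\chi_2\Bigl(\frac{t-t_i}l\Bigr)\psi_i,\quad
  \Phi_{r,t}(y)=y+s(r)\psi^t(y)e_1.
$$
Since $b$ is small, $\Phi_{r,t}$ extends by the identity to a
diffeomorphism of~$\Sph^m$.  Let
$$
  Z_j=s'(r)\,(\psi^t\circ\Phi_{r,t}^{-1})\,\partial_{y_1}.
$$
This vanishes unless $t\in I_j$ and $r$ lies in the \emph{$j$th shell}
$\{2\leq\lambda(r)\leq3\}$.

\begin{defn}\label{d:gJ}
The metric $g_J$ is given on the tube by~\eqref{eq:metric} with
$$
  a=r+\chi_2\bigl(\tfrac r{10}\bigr)\sum_{j\leq J}\alpha_j,\qquad
  f=1+\chi_2\bigl(\tfrac r{10}\bigr)\sum_{j\leq J}\beta_j,\qquad
  Z=\sum_{j\leq J}Z_j.
$$
\end{defn}

The parameters are chosen in the order $A_1,\ve_1,A_2,\ve_2,\dots$,
starting with a small constant~$A_1$.  For fixed $j$ and~$A_j$, as
$\ve_j\to0$ the numbers $R_j$ and $\delta_j$ tend to~$0$, and eventually
$\log(1/\delta_j)\leq C\ve_j^{-m}$; this uses $m\geq2$.  By the
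hypothesis on~$\omega$, it is thus possible to choose $\ve_j$ so that
\begin{equation}\label{eq:choice}
  A_j\Lambda_d^*(\ve_j^{-m})\geq j\bigl(1+\omega(\delta_j)/\delta_j\bigr)
\end{equation}
and, if $j>1$, so that $R_j<\varrho_{j-1}$.  Then set
$A_{j+1}=\min(A_j/2,\,\delta_j\ve_j^m)$.

The shells are disjoint.  On $\{r\leq\varrho_J\}$ the metric $g_J$ has
$a=r$, $Z=0$, and $f=1+\text{const}\cdot r^2$, so $g_J$ is smooth across
the axis $\{r=0\}$.  As $A_1$ is small,
\begin{equation}\label{eq:af}
  a'',f',f''\geq0,\quad f'\leq1,\quad
  1\leq a'\leq1.01,\quad1\leq f\leq1.01\qquad\text{for }r\leq10.
\end{equation}

\subsection{Curvature}

\begin{prop}\label{p:curvature}
If $c_0$ and $c_1$ are small enough, then every $g_J$ has nonpositive
sectional curvature on $\{r\leq10\}$.
\end{prop}
\begin{proof}
Off the shells, \eqref{eq:metric} is a doubly warped product.  Its
curvature operator has eigenvalues $-a''/a$, $-f''/f$, $(1-a'^2)/a^2$,
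and $-a'f'/(af)$, which are nonpositive by~\eqref{eq:af}.  It remains to
treat the $j$th shell for $j\leq J$.  There $r\leq R$ and
\begin{equation}\label{eq:margins}
  a'\geq1+A,\quad a''\geq A\ve^2/r,\quad f'\geq Ar/R,\quad f''\geq A/R.
\end{equation}

Begin with the metric $h_t$ induced on a slice of constant~$t$.  The
substitution $\vartheta=\Phi_{r,t}(\theta)$ turns it into
$dr^2+a^2\gamma_r$, where $\gamma_r$ is the pullback of the round metric
under~$\Phi_{r,t}$.  A level set of~$r$ has constant curvature $a^{-2}$
and shape operator $\mathsf S=a'/a+E$, where
$E=\frac12\gamma_r^{-1}\partial_r\gamma_r$.  In the chart, $\gamma_r$ is
a fixed smooth function of $y$, $s\psi^t$, and $s\nabla\psi^t$.  Since
$r|s'|+r^2|s''|\leq C\ve^2$, Lemma~\ref{l:test} gives
$$
  |E|\leq Cb\ve^2/r,\qquad|\partial_rE|\leq Cb\ve^2/r^2,\qquad
  |\nabla E|\leq Cb\ve/r^2,
$$
where $\nabla$ and the norms are those of the level set.

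Split bivectors into those that contain $\partial_r$ and those tangent
to the level set.  By the Riccati and Gauss equations
and~\eqref{eq:margins}, the two diagonal blocks of the curvature
operator of~$h_t$ are
\begin{align*}
  -\partial_r\mathsf S-\mathsf S^2
  &=-a''/a+O(b\ve^2/r^2)\leq-(\tfrac12-Cc_0)A\ve^2/r^2,\\
  a^{-2}-\mathsf S\wedge\mathsf S
  &=(1-a'^2)/a^2+O(b\ve^2/r^2)\leq-(1-Cc_0)A/r^2.
\end{align*}
By the Codazzi equation, the off-diagonal block has norm at most
$C|\nabla E|\leq Cc_0A\ve/r^2$.  For small~$c_0$ the curvature operator
of~$h_t$ is therefore at most $-A\ve^2/(4r^2)$.  Moreover
$\mathsf S\geq1/(2r)$, so on the slice
$$
  \Hess f=f''dr^2+f'\mathsf S\geq A/(2R).
$$

Now consider $g_J=h_t+f^2dt^2$ in the original coordinates, with dots
for $t$-derivatives.  The function
$(y,\sigma)\mapsto b\psi_i\circ(\mathrm{id}+\sigma b\psi_ie_1)^{-1}(y)$,
for $0\leq\sigma\leq1$, has first derivatives $O(1)$ and second
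derivatives $O(1/\ve)$.  Each $t$-derivative of~$Z$ contributes a factor
$O(1/l)$.  Each Cartesian derivative contributes a factor $O(1/r)$, and
the Cartesian Christoffel symbols of~$h_t$ are $O(1/r)$.  Hence
$$
  |\dot h_t|^2+|\ddot h_t|+r|\nabla\dot h_t|\leq CB.
$$
The slices have second fundamental form $\dot h_t/(2f)$.  Split
bivectors into those tangent to the slice and those that
contain~$\partial_t$.  Up to errors $O(|\dot h_t|^2+|\ddot h_t|)$, the
diagonal blocks of the curvature operator of~$g_J$ are the curvature
operator of~$h_t$ and $-(\Hess f)/f$.  For small $c_1$ they are thus at
most
$$
  -\frac{A\ve^2}{4r^2}+CB\leq-\frac{A\ve^2}{8r^2}
  \qquad\text{and}\qquad
  -\frac A{4R}+CB\leq-\frac A{8R}.
$$
The product of these two bounds is $B^2/(64c_1r^2)$.  The off-diagonal
block has norm at most $C|\nabla(\dot h_t/f)|\leq CB/r$ by the Codazzi
equation.  So the curvature operator is negative definite when $c_1$ is
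small.
\end{proof}

\begin{prop}\label{p:cone}
The metrics $g_J$ are $\CAT(1)$ and converge uniformly to a continuous
Riemannian metric that is smooth off the axis.  The resulting length
space $S$ is $\CAT(1)$, and its distances differ from those of~$g_J$ by
at most $C\delta_J\ve_J^m$.  The Euclidean cone $\MM$ over~$S$ is a
geodesically complete stratified $\CAT(0)$ space homeomorphic
to~$\RR^d$.
\end{prop}
\begin{proof}
Off $\{r<1\}$, the metric $g_J$ is within $CA_1$ of~$g_0$ in the $C^2$
norm.  For small $A_1$ it therefore has curvature at most~$1$
everywhere.  It also has no closed geodesic shorter than $2\pi$ that
avoids $\{r<2\}$, since otherwise letting $A_1\to0$ would produce a
closed geodesic of~$g_0$ of length at most~$2\pi$.  A closed geodesic
shorter than $2\pi$ that meets $\{r<2\}$ stays in $\{r<10\}$ and is
contractible there, because $|dr|\leq1$ and $|dt|\leq1$.  It lifts to a
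closed geodesic in $\RR^{m+1}\times\RR$, with metric given by
Definition~\ref{d:gJ} without the cutoff $\chi_2(r/10)$.  This is
impossible, since that manifold is complete, simply connected, and
nonpositively curved.  Hence $g_J$ is $\CAT(1)$
\cite[Proposition~II.4.16]{BH99}.

By construction $|g_{j}-g_{j-1}|\leq CA_j$ relative to~$g_0$, and
$\sum_{j>J}A_j\leq2\delta_J\ve_J^m$.  Away from the axis the convergence
is smooth, since $Z_j=0$ and $\alpha_j,\beta_j$ are affine for
$r\geq2R_j$.  The limit is $\CAT(1)$ and its cone is $\CAT(0)$
\cite[II.3.10 and~II.3.14]{BH99}.  The cone is homeomorphic to
$\RR^{m+3}$ and hence geodesically complete \cite[Section~4.2]{LN19}.

The strata are the apex, the rest of the cone over the axis, and the
complement of that cone.  Each is a smooth manifold whose closure adds
the preceding strata.  The definition in \cite{MMT23b} also asks that
the length metric of each stratum be the restriction of~$\dd$.  For the
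top stratum this holds because paths can be pushed off the axis and the
apex with arbitrarily small change in length.  For the middle stratum it
holds because a path in~$S$ shorter than~$\pi$ between points of the
axis stays in the tube, where projection to the axis does not increase
length.
\end{proof}

\subsection{Increments: proof of Theorem~\ref{t:lower}}

Let $\Omega\subset S$ be the box where $1\leq r\leq2$, $|t|\leq0.1$, and
$\vartheta$ has coordinate $y\in Y$.  Fix a stage~$j$.  Let $p_i$ be the
point of the axis with $t=t_i$, and let $p_i'$ be its translate by
$\delta e_1\in\RR^{m+1}$.  The radial segment between them has
length~$\delta$ in~$S$, because $t_i$ lies in no later interval
$I_{j'}$.  Hence the function
$$
  Q_i=\bigl(\<\,\cdot\,,p_i'\>-\<\,\cdot\,,p_i\>\bigr)/\delta
$$
satisfies $|Q_i|\leq1$ on~$S$.

\begin{lemma}\label{l:view}
There are continuous functions $\kappa_i(r,t)\in[\frac12,1]$ such that
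$$
  Q_i(r,y,t)=\kappa_i(r,t)\bigl(y_1+b\psi_i(y)\bigr)+O(\ve^m)
  \quad\text{on }\Omega.
$$
\end{lemma}
\begin{proof}
By Proposition~\ref{p:cone} it suffices to compute distances in~$g_j$.
Fix a point $x=(r_x,y,t_x)\in\Omega$.  Consider the unit speed geodesic
from $(0,t_i)$ to $(r_x,t_x)$ in the nonpositively curved strip with
metric $dr^2+f(|r|)^2dt^2$ for $|r|\leq10$.  Its length lies in
$[1,2.2]$.  The product of $f^2$ with its $t$-velocity is constant, and
$|t_x-t_i|\leq0.13$.  So by~\eqref{eq:af} its $t$-velocity is at most
$0.14$ in absolute value and its $r$-velocity is at least~$0.9$.  In
particular $|t-t_i|\leq r$ along it.

This geodesic thus crosses the $j$th shell where $|t-t_i|<l$, so that
$\psi^t=b\psi_i$.  It crosses each earlier shell $j'$ where
$t<\min I_{j'}$, so that $Z_{j'}=0$.  Over a neighborhood of the
geodesic, the substitution $\vartheta=\Phi_{r,t_i}(\theta)$ therefore
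turns $g_j$ into $dr^2+f^2dt^2+a^2\gamma_r$.  In this metric the
surfaces of constant~$\theta$ are totally geodesic.  The lift with
$\theta=y$ is then a geodesic from $p_i$ to~$x$, and it is minimizing
because it is shorter than~$\pi$.  It leaves the axis with
$\vartheta=y+b\psi_i(y)e_1$.  Consequently
$$
  \vp_{p_i,e_1}(x)=\kappa_i(r_x,t_x)\bigl(y_1+b\psi_i(y)\bigr),
$$
where $\kappa_i$ is the sine of the length times the initial
$r$-velocity.

It remains to compare this derivative with the difference quotient.
Inequality~\eqref{eq:cosine} gives
$Q_i(x)\leq\vp_{p_i,e_1}(x)+C\delta$.  For the reverse bound, let $x'$
be the point of $[p_i,x]$ at distance $\varrho/2$ from~$p_i$.  On
$\{r\leq\varrho\}$ the curvature of~$g_j$ lies in $[-\varrho^{-2},0]$.
By Hessian comparison, distance from~$x'$ has Hessian at most
$C/\varrho$ along $[p_i,p_i']$.  Therefore
$$
  |xp_i'|\leq|xx'|+|x'p_i'|
  \leq|xp_i|-\delta\cos\angle_{p_i}(x,p_i')+C\delta^2/\varrho,
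$$
so $Q_i(x)\geq\vp_{p_i,e_1}(x)-C\delta/\varrho$.  Finally,
$\delta/\varrho=\ve^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Take $\MM$ from Proposition~\ref{p:cone}, identified with its tangent
cone at the apex.  To see that the stated measures exist, choose three
points of~$S$ with $r=0$, $7$, and~$14$.  Every $V\in S$ makes
angle~$\pi$ with at least two of them, so the uniform measure on these
three unit vectors has $\EE\<X,V\>\leq-\frac13$.  Approximate it in the
$1$-Wasserstein distance by a measure with positive continuous density
and finite second moment, so that still $\EE\<X,V\><0$ for all~$V$.  The
Fr\'echet function at $sV$ exceeds its value at the apex by
$s^2/2-s\,\EE\<X,V\>$, so the apex is the mean.

Now let $\mu$ be any measure as in the theorem.  It is localized because
$\MM$ is $\CAT(0)$.  For $\vp\in\cC(S,\RR)$, let $\Pi\vp$ be the
function on~$Y$ obtained by averaging $\vp|_\Omega$ over $r$ and~$t$.
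The density of~$\mu$ is bounded below on the vectors with direction
in~$\Omega$ and length in $[1,2]$, so
$$
  \EE\,\vp(X)^2\geq c_\mu\|\Pi\vp\|_{L^2(Y)}^2.
$$
If $N$ is an independent standard Gaussian, then
$\GG(\vp)+N\,\EE\vp(X)$ has variance $\EE\,\vp(X)^2$.  Apply the
Sudakov--Fernique inequality to this process and to $W(\Pi\vp)$, both
indexed by the functions~$\pm Q_i$.  The result is
$$
  \EE\max_i|\GG(Q_i)|\geq c_\mu\EE\max_i|W(\Pi Q_i)|-C_\mu.
$$
By Lemma~\ref{l:view}, $\Pi Q_i$ is a constant in $[\frac12,1]$ times
$y_1+b\psi_i$, plus an error $O(\ve^m)$.  The errors change the expected
maximum by at most $C\ve^m\sqrt{\log2L}\leq C$, and the term $y_1$
changes it by at most~$C$.  Lemma~\ref{l:test} and~\eqref{eq:choice}
therefore give, at stage~$j$,
$$
  \EE\max_i|\GG(Q_i)|
  \geq c_\mu\,j\bigl(1+\omega(\delta_j)/\delta_j\bigr)-C_\mu.
$$
The variances of the $\GG(Q_i)$ are at most $\EE\|X\|^2$.  By Gaussian
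concentration and the Borel--Cantelli lemma, almost surely the maximum
exceeds half its expectation for all large~$j$.  For such~$j$,
$$
  w(G,\delta_j)\geq\max_i|G(p_i')-G(p_i)|
  =\delta_j\max_i|\GG(Q_i)|\geq c_\mu\,j\,\omega(\delta_j).\qedhere
$$
\end{proof}

\end{document}
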